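# From Detection to Adjustment: How Many Expert Comparisons Remove a Scalar Hidden Confounder?

Claude

*Autonomous unpublished manuscript*

## Abstract

Plečko, Okanović, Hoefler and Bareinboim recently proposed detecting unobserved confounders by asking an expert why one unit was treated and another was not. We determine how far this design can be taken toward estimating the treatment effect when the confounder is accessible only through such comparisons. We consider one covariate stratum, a continuous scalar confounder, a monotone propensity in $[1/4,3/4]$, a binary outcome and an error-free expert.

For accuracy $\varepsilon$, the optimal number of comparisons is $\Theta(\varepsilon^{-3})$ when all pairs are proposed at once, as in the original design. It is $\Theta(r\varepsilon^{-2-1/r})$ with $r\le\log(1/\varepsilon)$ rounds of questions, and $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ with unlimited rounds.

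We then cap the number of pairs in which a unit may appear. With one round and a cap of three, as in the original experiment, every strategy needs $\exp(\Omega(\varepsilon^{-1/7}))$ comparisons. For fixed $r$, the smallest cap that permits a polynomial budget is $\varepsilon^{-1/r}$ up to logarithmic factors. No constant cap permits a polynomial budget, however many rounds are allowed.

## 1 Introduction

Unobserved confounding is a central obstacle to causal inference from observational data. Plečko et al. [1] observe that the person who assigns treatment often knows the missing variables. In their design, a matching strategy proposes a treated and an untreated unit, and the decision-maker names a variable on which the treated unit is larger. Under monotonicity and positive dependence assumptions, they prove that the hidden variables of the treated unit are stochastically larger. They also compare how often different strategies elicit a hidden variable.

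These results concern detection, and [1] leaves open whether the design leads to a valid adjustment. If the detected variable can be measured, one may measure it. Some variables, however, exist only in the judgment of the expert.

**Example 1 (Mechanical ventilation).** In the running example of [1], $X$ is ventilation, $Y$ is mortality, and $U$ is the difficulty of breathing perceived by the physician. A few pairs may reveal that $U$ matters, but the records contain no values of $U$ to adjust for. The physician can still say which of two patients was breathing worse. In their real-data experiment, where a language model stands in for the physician, the authors of [1] select 2,000 pairs at once and let each patient appear at most three times. How accurately could the answers to such questions determine the effect of ventilation?

We answer this question for arbitrary matching strategies, in the scalar, monotone model of Section 2. Our contributions are as follows:

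1. We determine the optimal number of comparisons, up to absolute constants, for every number of rounds (Theorem 1). All one-round strategies, including those of [1], are polynomially less efficient in the worst case than a two-round strategy.
2. For each fixed number of rounds, we determine up to logarithmic factors how often a unit must be reused. A cap polynomially below this threshold forces a budget exponential in a power of $1/\varepsilon$ (Theorem 2).
3. We prove that a constant cap forces a superpolynomial budget, even if each pair is chosen after seeing all earlier answers (Theorem 3).

**Related work.** The closest work is [1], which does not study estimation from the answers. Matching with an observed covariate or a monotone propensity is analyzed in [2, 3], and regression aided by comparisons in [4]. Lau and Scarlett [5] prove an adaptivity gap for mean estimation from interval queries. Aiyer and Shao [6] use moment matching to bound the number of repeated comparisons needed per user. Their contexts are independent, whereas our comparisons may connect the whole cohort.

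Our upper bounds adapt random pivots [7] and expansion [8] from parallel sorting to comparisons across treatment arms. The dependence on rounds in Theorem 1 has the same form as in sorting [9]. An estimator need not sort, so our lower bound needs its own argument. A cap on comparisons per element is known in algorithms as fragile complexity [10]. Hiding an oscillation by analyticity is a familiar device in deconvolution [11]. Here it must survive a noiseless, discontinuous observation rule and an adaptively chosen graph.

## 2 Adjustment via Treatment Intent

We work within one stratum of the observed covariates $Z$, so all pairs are $Z$-matched. Units are independent copies of $(U,X,Y_0,Y_1)$, with binary treatment $X$ and binary outcome $Y=Y_X$. The class $\mathcal P$ consists of the laws satisfying:

- **(i)** $U\in\mathbb R$ has a continuous distribution function, and $(Y_0,Y_1)\perp X\mid U$.
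- **(ii)** The propensity $\pi(u)=P(X=1\mid U=u)$ is non-decreasing, with values in $[1/4,3/4]$.

This is the univariate setting of [1, Proposition 1], with continuity and overlap added. Write $\mu(u)=E[Y_0\mid U=u]$. The target is the effect of treatment on the treated,

$$
\mathrm{ETT}=E[Y_1-Y_0\mid X=1]=\frac{E[XY]-E[\pi(U)\mu(U)]}{E[X]}. \tag{1}
$$

Given a treated unit $i$ and a control $j$, the perfect expert of [1] names $U$ exactly when $U_i>U_j$. A *comparison* returns this bit.

A *design* draws a finite cohort of any size and observes every *record* $(X_i,Y_i)$ for free. It submits pairs in at most $r$ rounds, where each round may depend on the records, earlier answers and random coins. It uses at most $B\ge2$ comparisons in total (the *budget*) and at most $k$ involving any one unit (the *cap*).

A design is *$\varepsilon$-accurate* if, for every law in $\mathcal P$, its output is within $\varepsilon$ of the ETT with probability at least $2/3$. Let $B^*(\varepsilon;r,k)$ be the least budget of such a design, or $\infty$ if there is none. Define

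$$
L_r(x)=\min_{m\in\mathbb N,\ 1\le m\le r} m\,x^{1/m}.
$$

Thus $L_r(x)=rx^{1/r}$ for $r\le\log x$, and $L_r(x)=\Theta(\log x)$ for larger $r$. Throughout, $c$ and $C$ denote positive absolute constants, and $\varepsilon$ is below an absolute constant. Since $\pi$ denotes the propensity, we write $\tau=6.283\ldots$ for the period of the sine.

We state the main results first. All proofs are in Appendix A.

**Theorem 1 (Optimal budget).** *For every $r\in\{1,2,\ldots,\infty\}$,*

$$
c\,\varepsilon^{-2}L_r(1/\varepsilon)\le B^*(\varepsilon;r,\infty)\le C\,\varepsilon^{-2}L_r(1/\varepsilon).
$$

**Theorem 2 (Threshold for reuse).**

*(a) For all finite $r$ and $k$,*

$$
B^*(\varepsilon;r,k)\ge\exp\!\big(c\,(\varepsilon k^r)^{-1/(r+6)}\big).
$$

*(b) For every $r\le\infty$, if $k\ge C L_r(1/\varepsilon)\log^2(1/\varepsilon)$, then*

$$
B^*(\varepsilon;r,k)\le C\varepsilon^{-2}L_r(1/\varepsilon)\log^2(1/\varepsilon).
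$$

**Theorem 3 (Constant caps).** *For every finite $k$ and every $A>0$ there is $c_{k,A}>0$ such that $B^*(\varepsilon;\infty,k)\ge c_{k,A}\,\varepsilon^{-A}$.*

| Rounds | Optimal budget | Smallest cap permitting a polynomial budget |
|---|---|---|
| One | $\Theta(\varepsilon^{-3})$ | $\varepsilon^{-1}$, up to logarithms |
| Fixed $r$ | $\Theta(\varepsilon^{-2-1/r})$ | $\varepsilon^{-1/r}$, up to logarithms |
| Unlimited | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ | unbounded, and $O(\log^3(1/\varepsilon))$ |

The lower bounds carry over to the multivariate framework of [1]. Append observed covariates and further hidden coordinates, each independent of everything else. Monotonicity and log-supermodularity then hold, and the analyst can simulate the expert of [1] from our one-bit answers. The bounds therefore cover $Z$-matching, $\pi$-matching, $Z$-dominance and any replacement for them.

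### 2.1 The Cost of Few Rounds

A monotone propensity can carry an oscillation of wavelength $1/M$ and amplitude of order $1/M$. If the outcome oscillates in phase with it, the ETT moves by order $1/M$. To see the oscillation, a design must in effect locate $M^2$ units to within one wavelength. The next result shows that each costs order $L_r(M)$ comparisons, even if the design abandons unpromising units early.

**Proposition 1.** *For each integer $M\ge1$ there are two laws in $\mathcal P$, with $\mathrm{ETT}=\pm1/(64M)$, such that every $r$-round design that finds the sign with probability at least $2/3$ under both has $B\ge7M^2L_r(M)$.*

### 2.2 The Cost of Limited Reuse

Theorems 2(a) and 3 use a different construction, in which the outcome regression is also monotone. Fix $h\in(0,1)$ and a frequency $\omega\ge\omega_0$, where $\omega_0\ge4$ is a large absolute constant. Put $\delta=1/\omega$ and $W=(-h,h)$.

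Let $P(X=1)=1/2$, and let $U\mid X=0$ have the uniform law $\nu$ on $(-1,1)$. With $\phi$ the standard normal density, set

$$
g(v)=\frac{(v^2+\delta^2)\phi(v)}{1+\delta^2}.
$$

Let $v=v(u)$ be the odd increasing bijection $W\to\mathbb R$ carrying the uniform law on $W$ to the density $g$. Set $v=-\infty$ to the left of $W$ and $v=+\infty$ to its right. Define, taking limits at $\pm\infty$,

$$
\rho=1+\frac1\tau\Big(\arctan v+\frac{\delta^2v}{v^2+\delta^2}\Big),
\qquad
\mu^\pm=\frac12+\frac1\tau\Big(\arctan v\pm\frac{\delta^3\sin\omega v}{2(v^2+\delta^2)}\Big). \tag{2}
$$

Put $\theta^\pm=\int\mu^\pm\rho\,d\nu$. Under the law $P^\pm$, the treated have $U\sim\rho\,d\nu$, and $Y_0$ is Bernoulli with mean $\mu^\pm$ given $(U,X)$. Under both laws, $Y_1$ is an independent Bernoulli variable with mean $(\theta^++\theta^-)/2$.

**Proposition 2 (Opposite effects).** *The laws $P^\pm$ belong to $\mathcal P$ and have non-decreasing $\mu^\pm$. They have the same law of $(U,X)$ and the same law of $(X,Y)$. Their ETTs are $\mp\Delta$, where $\Delta\ge ch\omega^{-5}$.*

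The *comparison graph* joins two units if they were compared. A *$W$-cluster* is a connected component of its restriction to the units with $U\in W$.

Comparisons within a cluster are unchanged when all its $v$-values are shifted together. This hides the phase of $\sin\omega v$ from small clusters. The ETT still depends on the phase through the poles of $\rho$ at $v=\pm\mathrm i\delta$, which the factor $g$ cancels in every likelihood.

**Proposition 3 (Small clusters are uninformative).** *Let $s\ge1$ and $\omega\ge C(s\log(2s)+\log B)$. Suppose that, for a deterministic design with budget $B$, all $W$-clusters have at most $s$ units with $P^+$-probability at least $9/10$. Then the laws of its observations under $P^+$ and $P^-$ are within total variation distance $1/5$.*

**Proposition 4 (Clusters stay small).** *For every $\omega\ge\omega_0$ and every deterministic design with budget $B$ and cap $k$, the cluster condition of Proposition 3 holds in each of the following cases:*

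*(a) The design has at most $r\le B$ rounds, $s=\lceil2\log_2B\rceil+4$, and $h=(800ks)^{-r}$.*

*(b) The number of rounds is arbitrary, $s\ge2$ is any integer, and $h$ is a suitable number $h(k,s,B)\ge c_{k,s}B^{-2/s}$.*

In Example 1, these laws describe two hospitals with the same ventilation policy, in both of which worse breathing raises untreated mortality. Ventilation helps in one and harms in the other. A design with too small a cap cannot tell them apart with a polynomial budget, even if it knows the policy exactly.

### 2.3 Run-Matching

For the upper bounds, take a block of $N$ independent units and order it by $U$. A *run* is a maximal string of consecutive units from the same arm. The order of all treated–control pairs determines the runs and their order.

Assign to each treated unit the mean outcome of the nearest control run below it, or $0$ if there is none. Let $T$ be the sum of these values divided by $N$.

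**Proposition 5 (Accuracy).** *For every law in $\mathcal P$,*

$$
\big|ET-E[\pi(U)\mu(U)]\big|\le C/N,\qquad \operatorname{Var}T\le C/N.
$$

No smoothness of $\mu$ or $\pi$ is required. It remains to find the runs cheaply.

**Proposition 6 (Finding the runs).** *For every law in $\mathcal P$ and all large $N$, the order of all treated–control pairs in a block can be found in at most $r$ rounds:*

*(a) with at most $CNL_r(N)$ comparisons in expectation; or*

*(b) with at most $CL_r(N)\log^2N$ comparisons per unit, except with probability $O(N^{-2})$.*

**Limitations and future work.** The upper bounds assume a scalar confounder, one stratum and an error-free expert. The lower bounds assume that $U$ is available only through comparisons. If it can be measured, Proposition 5 shows that $O(\varepsilon^{-2})$ measurements suffice. Proposition 1 uses an oscillating outcome regression, which [1] permits, so further outcome assumptions may improve Theorem 1. We do not determine the exact budget below the reuse threshold, and we do not claim that the exponent $1/(r+6)$ is optimal.

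## Appendix A: Proofs

The lower bounds use Le Cam's two-point method: a test that succeeds with probability $2/3$ under each of two laws requires total variation distance at least $1/3$. Our bounds on this distance are uniform over deterministic designs. Averaging over the coins extends them to randomized designs.

### A.1 Proof of Proposition 1

Put $a=1/(16M)$ and $\psi(u)=\sin(\tau Mu)$, and let $P(X=1)=1/2$. For $\sigma\in\{-1,0,1\}$, let the control and treated densities of $U$ on $[0,1]$ be

$$
p_0(u)=3/2-u,\qquad p_1^\sigma(u)=1+\sigma a\psi(u).
$$

We have $|(\log p_1^\sigma)'|\le\tau/15<2/3\le-(\log p_0)'$. Hence $p_1^\sigma/p_0$ increases from $2/3$ to $2$, and (ii) holds. Take $\mu=(1+\psi)/2$, and let $Y_1$ be an independent fair coin. Then $\mathrm{ETT}=-\sigma a/4$.

Reveal the value of $U$ for every control, and condition on these values and all records. Their law does not depend on $\sigma$, and the treated values remain independent with density $p_1^\sigma$.

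Each comparison now tests one treated value against a known threshold. A given sequence of answers occurs exactly when each treated $U_i$ lies in a corresponding interval $I_i$. Write $Q^\sigma$ for the law of the answers. Then

$$
\frac{dQ^\sigma}{dQ^0}=\prod_i(1+\sigma\eta_i),\qquad
\eta_i=\frac a{|I_i|}\int_{I_i}\psi,\qquad
|\eta_i|\le a\min\Big\{1,\frac1{M|I_i|}\Big\}.
$$

All expectations below are under $\sigma=0$. We have $E\eta_i=aE\psi(U_i)=0$, and $\eta_i=0$ for a unit that is never compared. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$
\mathrm{KL}(Q^0\Vert Q^{\pm1})\le\sum_iE\eta_i^2 .
$$

Suppose unit $i$ is compared in exactly $m\ge1$ rounds, in which its interval shrinks by factors $x_1,\ldots,x_m$. By the inequality of arithmetic and geometric means,

$$
\frac{\eta_i^2}{a^2}\le\min\Big\{1,\frac{\prod_tx_t}M\Big\}
\le\Big(\frac{\prod_tx_t}M\Big)^{1/m}
\le\frac{\sum_tx_t}{L_r(M)}.
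$$

At the start of any round, $U_i$ is conditionally uniform on its current interval. If it receives $b\ge1$ comparisons, the conditional mean of its shrinkage factor equals the number of pieces into which the interval is cut. This is at most $b+1\le2b$.

Summing over units and rounds gives $\mathrm{KL}\le2a^2B/L_r(M)$. By Pinsker's inequality,

$$
\mathrm{TV}(Q^1,Q^{-1})\le2a\sqrt{B/L_r(M)}.
$$

This reaches $1/3$ only if $B\ge L_r(M)/(36a^2)\ge7M^2L_r(M)$. ∎

### A.2 Proof of Proposition 2

In each formula of (2), the term added to $\arctan v$ has derivative of absolute value at most

$$
\frac{\delta^2}{v^2+\delta^2}\le\frac1{1+v^2}.
$$

For the sine term, this uses $2|v|/(v^2+\delta^2)\le\omega$. Thus $\rho$ is non-decreasing from $3/4$ to $5/4$, and $\mu^\pm$ is non-decreasing from $1/4$ to $3/4$.

Since $\rho-1$ is odd, $\int\rho\,d\nu=1$. The propensity $\rho/(1+\rho)$ satisfies (ii). Since $\mu^+-\mu^-$ is odd, the law of $(X,Y)$ is the same under both signs. The law of $(U,X)$ is the same by definition.

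The ETTs are $\mp\Delta$, where

$$
2\Delta=\theta^+-\theta^-=\frac{h\delta^3}{\tau(1+\delta^2)}\;
\operatorname{Im}\int_{\mathbb R}\rho(v)\phi(v)e^{\mathrm i\omega v}\,dv .
$$

Move the contour to $\operatorname{Im}v=1/2$, where $\rho$ is bounded uniformly in $\delta\le1/4$. The only singularity crossed is the pole of $\rho$ at $\mathrm i\delta$, with residue $\delta^2/(2\tau)$. The integral therefore equals

$$
\frac{\mathrm i\,\delta^2\phi(\mathrm i\delta)}{2e}+O(e^{-\omega/2}).
$$

As $\phi(\mathrm i\delta)\ge\phi(0)$, we obtain $\Delta\ge ch\delta^5$ for $\omega\ge\omega_0$. ∎

### A.3 Proof of Proposition 3

Let $f_i^\pm(u)$ be the joint density, relative to $\nu$, of $U=u$ and the record of unit $i$. It equals $\frac12\rho\,P(Y_1=Y_i)$ for a treated unit, and $\frac12\mu^\pm$ or $\frac12(1-\mu^\pm)$ for a control. These functions take values in $[1/16,1/2]$. On each side of $W$ they are constant and do not depend on the sign.

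**Lemma 1.** *For $n$ units with any records, let*

$$
H^\pm=\int_{-h<u_1<\cdots<u_n<h}\ \prod_{i=1}^n f_i^\pm(u_i)\,d\nu(u_i).
$$

*Then $|H^-/H^+-1|\le(Cn)^ne^{-\omega/2}$. For $n=1$, $H^-=H^+$.*

*Proof.* In the coordinate $v$ we have $d\nu=hg\,dv$, and

$$
g(v)f_i^\pm=\phi(v)\big(a_i(v)\pm b_i\sin\omega v\big).
$$

Here $b_i$ is a constant with $|b_i|\le1$. Because $g$ cancels the denominators in (2), $a_i$ is analytic on $|\operatorname{Im}v|<1$. It satisfies $|a_i(v)|\le C(1+|v|^2)$ on $|\operatorname{Im}v|\le1/2$. The case $n=1$ follows because $\phi(v)\sin\omega v$ is odd.

In $H^+-H^-$, only products with an odd number of sines survive. Expanding the sines gives at most $3^n$ integrals, each with a coefficient of modulus at most $2h^n$, of the form

$$
\int_{v_1<\cdots<v_n}\exp\Big(\mathrm i\omega\sum_{i\in S}\sigma_iv_i\Big)\prod_{i\notin S}a_i(v_i)\prod_{i=1}^n\phi(v_i)\,dv .
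$$

Here $\sigma_i=\pm1$ and $|S|$ is odd, so $q=\sum_{i\in S}\sigma_i$ is a nonzero integer.

Use $v_1$ and the differences $v_i-v_1$ as coordinates. The order constraints involve only the differences. With these fixed, move the contour of $v_1$ by $\frac{\mathrm i}2\operatorname{sign}q$, which analyticity and Gaussian decay permit. Every $v_i$ moves by the same amount.

The exponential now has modulus $e^{-\omega|q|/2}\le e^{-\omega/2}$, and $|\phi(v\pm\mathrm i/2)|=e^{1/8}\phi(v)$. Each integral thus has modulus at most $C^ne^{-\omega/2}$. Hence $|H^+-H^-|\le(Ch)^ne^{-\omega/2}$, while $H^+\ge(h/16)^n/n!$. ∎

We use the following fact here and in Section A.4.

> **(F)** For a deterministic design and given records, a possible sequence of answers occurs exactly when the values $U_i$ satisfy the inequalities that it reports.

Enlarge the observation by revealing every value $U_i\notin W$. This determines the answer to any comparison involving such a unit.

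By (F), the density of the enlarged observation is a product. Each revealed unit contributes $f_i^\pm(U_i)$, which does not depend on the sign. Each $W$-cluster contributes a sum of integrals $H^\pm$, one for each total order consistent with its internal answers.

At most $B$ clusters have more than one unit. When all clusters have at most $s$ units, Lemma 1 and the assumption on $\omega$ give

$$
\frac{dP^-}{dP^+}\ge1-B(Cs)^se^{-\omega/2}\ge\frac9{10}.
$$

Consequently $\mathrm{TV}=E^+(1-dP^-/dP^+)_+\le1/10+1/10$. ∎

### A.4 Proof of Proposition 4

We work under $P^+$, condition on the records, and write $f_i=f_i^+$. The next lemma shows that order information about a few units cannot concentrate them in a much smaller window.

**Lemma 2.** *Let $w\le1$, $\lambda\le1/2$ and $\lambda w\ge h$. Suppose $(U_1,\ldots,U_n)$ has density proportional to $\prod_if_i(u_i)$ on $(-w,w)^n$, restricted by any consistent set of inequalities $u_i<u_j$. For each integer $a\ge1$, the probability that at least $a$ of the values lie in $(-\lambda w,\lambda w)$ is at most $(100\lambda n)^a$.*

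*Proof.* Condition further on the total order, and relabel so that $u_1<\cdots<u_n$. Let $m(p,q)$ be the unnormalized mass of the event that the first $p$ values lie to the left of the inner window, the next $q$ inside it, and the rest to its right.

Let $\alpha_i$ and $\gamma_i$ be the constant values of $f_i$ on the left and right, and put $D=(1-\lambda)w$. Since $f_i\le8\gamma_i$,

$$
m(p,q)\le\prod_{i\le p}\alpha_i\prod_{i>p}\gamma_i\cdot
\frac{D^{n-q}(16\lambda w)^q}{p!\,q!\,(n-p-q)!},
$$

with equality for $q=0$. Thus $m(p,q)\le m(p,0)\,x^q/q!$, where $x=32\lambda n$.

Summing over $p$, exactly $q$ values lie inside with probability at most $x^q/q!$. We may assume $x<1$, since otherwise the claim is trivial. The sum over $q\ge a$ is then at most $ex^a\le(100\lambda n)^a$. ∎

In both parts we use nested windows $W_t=(-\lambda^t,\lambda^t)$. Values are revealed only for the analysis, and the design does not see them.

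**Part (a).** Take $\lambda=1/(800ks)$, so that $W_r=W$. Let $G_t$ be the comparison graph after round $t$. Let $\mathcal F_t$ consist of the answers up to that round and all values outside $W_t$. Let $E_t$ be the event that every component of $G_t$ restricted to $W_t$ has at most $s$ units. The event $E_0$ always holds.

Given $\mathcal F_{t-1}$, the graph $G_t$ is fixed. By (F), the components of $G_{t-1}$ restricted to $W_{t-1}$ are conditionally independent, with laws as in Lemma 2. On $E_{t-1}$, any given $s+1$ units therefore all lie in $W_t$ with conditional probability at most

$$
(100\lambda s)^{s+1}=(8k)^{-s-1}.
$$

The graph $G_t$ has at most $2B(4k)^s$ connected sets of $s+1$ units. Indeed, a rooted spanning tree has at most $2B$ possible roots, $4^s$ plane shapes, and $k^s$ embeddings of each shape. Hence $P(E_{t-1}\setminus E_t)\le B2^{-s}$. Summing over $t\le r\le B$, the event $E_r$ fails with probability at most $B^22^{-s}\le1/16$.

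**Part (b).** Take $\beta=200s$, $\lambda=\beta^{-2}$ and $W=W_J$, with $J$ chosen below. We process the comparisons one at a time.

*Levels.* Each unit has a level $\ell$ and is either *hidden* or *exposed*. A hidden unit is known to lie in $W_\ell$. An exposed unit has a known value outside $W_\ell$. Initially all units are hidden at level $0$.

A *group* is either a component of the current comparison graph restricted to hidden units, or a single exposed unit. We maintain two properties:

- Adjacent hidden units have equal levels.
- An exposed neighbor of a hidden unit has level at most that of the hidden unit.

To *deepen* a union of hidden groups at level $\ell$, raise all their levels to $\ell+1$ and expose the members outside $W_{\ell+1}$. This preserves both properties.

What we reveal will depend only on the history so far. By (F) and the two properties, a union of hidden groups at a common level $\ell<J$ has a conditional law as in Lemma 2. If it has at most $2s$ units, then

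$$
P(\text{at least }a\text{ of them stay hidden after deepening}\mid\text{history})\le\beta^{-a}. \tag{3}
$$

*Processing a comparison.* Suppose the next pair consists of $i$ and $j$, with levels $\ell\le\ell'$ and groups $S_i$ and $S_j$.

1. Deepen the hidden members of $S_i$ until they reach level $\ell'$ or none remain.
2. Answer the comparison and add its edge.
3. Deepen the hidden members of $S_i\cup S_j$ while more than $s$ of them remain.

Both properties are preserved, and every group has at most $s$ units between comparisons. Halt the analysis as soon as some unit reaches level $J$. If this never happens, all units in $W$ stay hidden, so all $W$-clusters have at most $s$ units. It remains to bound the probability of halting.

*Growth of levels.* By (3), a member of $S_i$ gains at least $t+1$ levels in step 1 with probability at most $\beta^{-t}$. Its level $\ell_1$ after that step therefore satisfies

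$$
E\beta^{s\ell_1}\le\beta^{s\ell}+\sum_{t=0}^{\ell'-\ell-1}\beta^{s(\ell+t+1)-t}\le3\beta\cdot\beta^{\ell+(s-1)\ell'} .
$$

Given the history before step 3, the number $G$ of deepenings in that step satisfies $P(G\ge t+1)\le\beta^{-(s+1)t}$. Hence $E\beta^{sG}\le3\beta^s$.

Put $\Lambda=9\beta^{s+1}$. Given the history before the comparison, every unit $z\in S_i\cup S_j$ satisfies

$$
E\beta^{s\ell_{\rm new}(z)}\le\Lambda\,\beta^{\ell(z)+(s-1)\ell'}. \tag{4}
$$

*A potential.* The *age* of $z$ is the number of processed comparisons for which $z\in S_i\cup S_j$. Each such comparison has an endpoint within distance $s-1$ of $z$ in the final graph. Because of the cap, ages never exceed $K=sk^s$.

Define $d_K=1$ and $d_a=(4s\Lambda d_{a+1})^s$ for $0\le a<K$. Give each unit the weight

$$
w(z)=d_{\mathrm{age}(z)}\,\beta^{s\ell(z)}.
$$

Let $z\in S_i\cup S_j$ have age $a$. By (4) and the inequality $xy^{s-1}\le x^s+y^s$,

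$$
Ew_{\rm new}(z)\le\frac1{4s}\big(4s\Lambda d_{a+1}\beta^{\ell(z)}\big)\big(\beta^{\ell'}\big)^{s-1}\le\frac{w(z)+w(j)}{4s}.
$$

There are at most $2s$ such units, and $j$ is one of them. Their total weight therefore does not increase in expectation.

Let $\Phi$ be the total weight of the units that have appeared in a comparison. Each comparison introduces at most two new units, each of weight $d_0$. Thus $E\Phi\le2Bd_0$ when the analysis ends. Halting implies $\Phi\ge\beta^{sJ}$.

Choose the least $J$ with $\beta^{sJ}\ge20Bd_0$. By Markov's inequality, halting has probability at most $1/10$. Finally,

$$
h=\beta^{-2J}\ge\beta^{-2}(20d_0B)^{-2/s},
$$

and $d_0$ depends only on $k$ and $s$. ∎

### A.5 Proof of Proposition 5

Condition on the values $U_1<\cdots<U_N$, and write $\pi_j=\pi(U_j)$. The records are conditionally independent. Set $\pi_j=-1$ for $j<1$ and $\pi_j=2$ for $j>N$.

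*Bias.* We have $E[NT\mid U]=\sum_j\mu(U_j)w_j$, where

$$
w_j=\sum_{a\le j\le b<d}\frac{d-b}{b-a+1}\,
P\big([a,b]\text{ is a control run and }[b+1,d]\text{ is a treated run}\mid U\big).
$$

The sum is over all integer triples, with probability zero if $a<1$ or $d>N$. If each probability is replaced by $\pi_j^{d-b+1}(1-\pi_j)^{b-a+2}$, the sum becomes

$$
\sum_{n,q\ge1}q\,\pi_j^{q+1}(1-\pi_j)^{n+1}=\pi_j .
$$

With $m=d-a+3$, this replacement changes a probability by at most

$$
m(3/4)^{m-2}(\pi_{j+m}-\pi_{j-m}).
$$

To see this when $1<a$ and $d<N$, note that the probability is a product of $m$ factors $\pi_i$ or $1-\pi_i$. Each is at most $3/4$ and has $|i-j|\le m$. In the remaining cases, both quantities lie in $[0,(3/4)^{m-2}]$, and $\pi_{j+m}-\pi_{j-m}\ge1$.

For given $j$ and $m$ there are at most $m^2$ triples, each of weight at most $m$. Telescoping gives $\sum_{j=1}^N(\pi_{j+m}-\pi_{j-m})\le6m$. Hence

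$$
\Big|E[T\mid U]-\frac1N\sum_j\pi(U_j)\mu(U_j)\Big|\le\frac6N\sum_{m\ge1}m^5(3/4)^{m-2}\le\frac CN .
$$

This proves the bias bound. It also gives $\operatorname{Var}E[T\mid U]\le C/N$.

*Conditional variance.* Resample the record of unit $j$. This does not affect the contribution to $NT$ of any unit below $j$. If $a>j$ is the first index with $(X_a,X_{a+1})=(1,0)$, it does not affect any unit above $a+1$ either.

Disjoint consecutive pairs show this pattern independently, each with probability at least $1/16$. Every contribution lies in $[0,1]$, so the change in $NT$ has bounded second moment.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of these second moments. Thus $\operatorname{Var}(NT\mid U)\le CN$. ∎

### A.6 Proof of Proposition 6

Replace $r$ by a minimizer in the definition of $L_r(N)$. Then $r\le\lceil\log N\rceil$ and $L_r(N)=rN^{1/r}$. Call a pair *resolved* if its order follows from the answers by transitivity.

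**Part (a).** Let $n_t=\lceil N^{t/r}\rceil$. In round $t$, compare every unresolved treated–control pair containing one of the first $n_t$ units in sampling order. After round $r$, all treated–control pairs are resolved.

For $t\ge2$, call the first $n_{t-1}$ units *pivots*. Consider two other units, named so that $U_i<U_j$. They are resolved before round $t$ if there are pivots $a,b$ with

$$
U_i<U_a<U_b<U_j,\qquad X_a=X_j\ne X_i=X_b .
$$

Let $w$ be the probability mass of $(U_i,U_j)$, and split this interval into halves of equal mass. Each pivot falls in a specified half and arm with probability at least $w/8$. The variable $w$ has density at most $2$. The pair is therefore an unresolved treated–control pair with probability at most

$$
2Ee^{-wn_{t-1}/8}\le32/n_{t-1}.
$$

Round $t\ge2$ costs at most $32Nn_t/n_{t-1}\le64N^{1+1/r}$ comparisons in expectation. The first round costs at most $2N^{1+1/r}$.

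**Part (b).** Put $D_t=N^{1-t/r}$ and $p_t=\min\{1,C_0\log^2N/D_t\}$, with $C_0$ a large constant. In round $t$, mark each treated–control pair independently with probability $p_t$, and compare the unresolved marked pairs. Since $p_r=1$, all treated–control pairs are resolved at the end.

We use the Chernoff bound: a sum of independent Bernoulli variables with mean at least $x$ falls below $x/2$ with probability at most $e^{-x/8}$. In particular, except with probability $O(N^{-3})$, every string of at least $1000\log N$ consecutive ranks has at least one eighth of its units in each arm. Condition on such a block.

We claim that after round $t$, with high probability, every treated–control pair at rank distance greater than $D_t$ is resolved. This is immediate if $p_t=1$, so assume $p=p_t<1$ and fix such a pair $i<j$.

Put $m=\lceil\log_2N\rceil+3$. Between $i$ and $j$, choose $m$ consecutive segments of length $\ell=\lfloor D_t/m\rfloor$. For large $C_0$ we have $p\ell\ge1000\log N$.

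Let $R_0=\{i\}$, and let $R_a$ consist of the units in segment $a$ that form a marked pair with a member of $R_{a-1}$. These sets alternate between the arms. Given the earlier sets, $|R_a|$ is binomial with mean at least

$$
\frac\ell{16}\min\{1,p|R_{a-1}|\}\ge60\log N\cdot\min\{|R_{a-1}|,1/p\}.
$$

Each step achieves half the right side except with probability $N^{-7}$. Since $1/p\le N$, both $R_{m-1}$ and $R_m$ then have at least $30\log N/p$ members. One of these sets is in the arm opposite to $j$, and it contains a marked partner of $j$ except with probability $N^{-30}$.

We obtain an increasing path of marked pairs from $i$ to $j$, so the pair is resolved. A union bound proves the claim for all pairs and rounds, except with probability $O(N^{-3})$.

When the claim holds for round $t-1$, each unit enters round $t$ with at most $2D_{t-1}$ unresolved partners. This is also true for $t=1$. Its number of comparisons in round $t$ is conditionally binomial, with mean at most $x=2C_0N^{1/r}\log^2N$. It exceeds $2x$ with probability at most $e^{-x/3}$. A union bound over units and rounds completes the proof. ∎

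### A.7 Proofs of the Theorems

**Upper bounds in Theorems 1 and 2(b).** Take $N=\lceil C/\varepsilon\rceil$ and process $N$ independent blocks of size $N$ in parallel. In (1), estimate $E[\pi\mu]$ by the average of $T$ over the blocks. Estimate $E[XY]$ and $E[X]$ by sample means.

By Proposition 5, each of the three estimates has mean squared error $O(N^{-2})$. Since $E[X]\ge1/4$, Chebyshev's inequality gives ETT error at most $\varepsilon$ with probability at least $5/6$.

Find the runs by Proposition 6(a) or 6(b), and abort if the stated budget or cap would be exceeded. With suitable constants this has probability at most $1/6$, by Markov's inequality in the first case and a union bound over blocks in the second. The stated bounds follow because $L_r(ax)\le aL_r(x)$ for $a\ge1$.

**Lower bound in Theorem 1.** Apply Proposition 1 with $M=\lfloor1/(128\varepsilon)\rfloor$. The two ETTs have absolute value at least $2\varepsilon$, so an $\varepsilon$-accurate design finds their sign with probability at least $2/3$.

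**Theorem 2(a).** Suppose first that $r\le B$. Take $s$ and $h$ from Proposition 4(a), and put $\omega=Cs\log s$. By Proposition 3, the design cannot distinguish $P^+$ from $P^-$ with success probability $2/3$. By Proposition 2, accuracy $\varepsilon$ therefore requires

$$
\varepsilon\ge\Delta\ge c\,(800ks)^{-r}(s\log s)^{-5}\ge k^{-r}(C\log B)^{-(r+6)}.
$$

If $r>B$, delete the empty rounds and apply this inequality with $B$ in place of $r$. That gives a stronger bound. Rearranging proves the claim.

**Theorem 3.** Fix an integer $s\ge\max\{2,3A\}$. Take $h$ from Proposition 4(b), and put $\omega=C(s\log(2s)+\log B)$. Propositions 2 and 3 give

$$
\varepsilon\ge c_{k,s}\,B^{-2/s}(\log B)^{-5}\ge c'_{k,s}\,B^{-3/s}.
$$

Hence $B\ge c_{k,A}\,\varepsilon^{-A}$. ∎
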